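# NO VECTOR LEFT BEHIND: EMBEDDING $\ell_2$ INTO $\ell_1$ WITH FEW RANDOMIZED HADAMARD TRANSFORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast Johnson–Lindenstrauss transform preconditions its input with $HD$, where $H$ is the Walsh–Hadamard matrix and $D$ is a diagonal matrix of random signs. This flattens any fixed vector with high probability, but it never flattens all vectors. We determine how well $\sigma\ge2$ independent copies do. With $L=2+(\log d)/\sigma$, the map $x\mapsto(HD_1x,\dots,HD_\sigma x)$ embeds all of $\ell_2^d$ into $\ell_1^{\sigma d}$ with distortion $\Theta(\sqrt{L\log L})$, with high probability. The upper bound holds for every real orthogonal matrix with entries $O(d^{-1/2})$. For the Walsh–Hadamard matrix, constant distortion requires $\Omega(\log d)$ sign patterns however they are chosen. With Gaussian diagonals, $O(\varepsilon^{-2}\log(d/\varepsilon))$ copies make the rescaled output coordinates $\varepsilon$-close to normal in Wasserstein distance, for all unit vectors at once. This improves on a bound of $O(\varepsilon^{-2}\log^5(d/\varepsilon))$ due to Cherapanamjeri and Nelson.

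**Key words.** randomized Hadamard transform, uncertainty principle, almost Euclidean subspaces, relative entropy

**AMS subject classifications.** 68Q87, 46B07, 60E15

## 1. Introduction.

The *distortion* of a linear map $\Psi$ from $\ell_2^d$ to $\ell_1^k$ is the ratio

$$\frac{\max_{\|x\|_2=1}\|\Psi x\|_1}{\min_{\|x\|_2=1}\|\Psi x\|_1}. \tag{1}$$

Kashin [15] and Figiel, Lindenstrauss, and Milman [10] showed that constant distortion is possible with $k=O(d)$, and $k=O(d/\varepsilon^2)$ suffices for distortion $1+\varepsilon$ [11]. These embeddings are dense random matrices, which take quadratic time to apply.

When only finitely many given vectors matter, the fast Johnson–Lindenstrauss transform (FJLT) of Ailon and Chazelle [1] does much better. It is a product $PHD$ of a sparse random matrix, the Walsh–Hadamard matrix, and a diagonal matrix of random signs. The factor $HD$ spreads the input over many coordinates, an effect that they attribute to the "Heisenberg principle." This works for a vector chosen before $D$. It cannot work for all vectors, because $HD$ is orthogonal and so sends some unit vector to $e_1$.

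For their search structure on the Hamming cube, Ailon and Chazelle adopt a stricter policy, which they call *no query left behind*. They store $\sigma$ independent copies of a random matrix, so that every query is served well by a typical copy, even a query chosen with knowledge of the random bits. We ask what the same policy costs for the preconditioner.

*How many sign patterns $D_1,\dots,D_\sigma$ are needed before every vector is flattened by a constant fraction of the matrices $HD_j$? How close can fewer patterns come?*

A unit vector has $\ell_1$ norm at most $\sqrt d$. It comes within a constant factor of this bound exactly when a constant fraction of its coordinates have size $\Omega(d^{-1/2})$. The question is therefore about the distortion of

$$\Psi x=\frac1{\sigma\sqrt d}\,(HD_1x,\dots,HD_\sigma x). \tag{2}$$

Our main result determines this distortion for random signs, up to a constant factor, for every $\sigma\ge2$.

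### 1.1. History of uniform flattening.

Most work on $HD$ concerns vectors that are fixed in advance; see [9] for the sparsity that it permits in $P$. Products of such matrices are also used for embeddings into the Hamming cube [8] and for kernel approximation [18]. Indyk [14] used uncertainty principles, together with extractors, to build explicit embeddings of all of $\ell_2^d$ into $\ell_1$ of almost linear dimension.

The closest earlier work is that of Cherapanamjeri and Nelson [6], who take the diagonals in (2) to be Gaussian. They show that $\sigma=O(\varepsilon^{-2}\log^5(d/\varepsilon))$ copies suffice, with constant probability, for the average of a given 1-Lipschitz function over the rescaled output coordinates to be within $\varepsilon$ of its Gaussian mean for all unit inputs.

The case of two sign patterns contains a classical problem in harmonic analysis: split a uniformly bounded orthonormal system of $d$ functions into two parts, so that the $L_1$ and $L_2$ norms are comparable on the span of each. Talagrand [24] obtained the factor $O(\sqrt{\log d\log\log d})$ for one subset of small constant density. An example of Bourgain shows that a factor $\sqrt{\log d}$ is unavoidable for the Walsh system (see [12, 24]). For a splitting, the best bound we know of is $O(\sqrt{\log d}\,(\log\log d)^{5/2})$, due to Guédon, Mendelson, Pajor, and Tomczak-Jaegermann [12].

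### 1.2. New bounds.

Throughout, $d\ge2$, logarithms are natural unless marked otherwise, and

$$L=2+\frac{\log d}{\sigma}.$$

We prove three results.

- **Random signs** (section 3). Let $H$ be any real orthogonal matrix with entries $O(d^{-1/2})$, and let $\sigma\ge2$. With probability at least $1-1/d$, the distortion of $\Psi$ is $O(\sqrt{L\log L})$. This follows from a uniform Heisenberg principle: if a vector is concentrated in one block, it is flat on average in the others. For real bounded orthonormal bases of $\mathbb R^d$, the case $\sigma=2$ lowers the exponent $5/2$ of [12] to $1/2$.
- **Lower bounds** (section 4). For the Walsh–Hadamard matrix and random signs, the distortion is $\Omega(\sqrt{L\log L})$ with high probability. For arbitrary signs it is $\Omega(\sqrt L)$. Thus $\Theta(\log d)$ patterns are necessary and sufficient for constant distortion.
- **Gaussian diagonals** (section 5). For any Hadamard matrix, $O(\varepsilon^{-2}\log(d/\varepsilon))$ copies give the guarantee of [6], for all 1-Lipschitz functions simultaneously. Sampling the output embeds $\ell_2^d$ into $\ell_1^{O(d/\varepsilon^2)}$ with distortion $1+\varepsilon$ in time $O(\varepsilon^{-2}d\log d\,\log(d/\varepsilon))$.

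Both upper bounds come from one lemma, proved in section 2. It builds on two known ideas. The bias of an adaptively chosen statistic can be bounded by the information in the choice [20], and this can be done scale by scale [2]. Also, small relative entropy yields a good coupling [19, 23]. What we add is a coupling that follows the order in which the worst input is described, so that errors from different scales add in squares.

## 2. The exposure lemma.

The map $\Psi$ is built from the following matrices.

- $\boldsymbol H$ is a real orthogonal $d$-by-$d$ matrix. We write $h=\sqrt d\,H$ and say that $H$ is *$K$-bounded* if $|h_{ib}|\le K$ for all $i,b$. It is a *Hadamard matrix* if $h_{ib}=\pm1$. The Walsh–Hadamard matrix is the case $d=2^m$ and $h_{ib}=(-1)^{\langle i,b\rangle}$, with $i,b\in\mathrm{GF}(2)^m$.
- $\boldsymbol{D_j}$, for $j=1,\dots,\sigma$, is diagonal with entries $\xi_{j1},\dots,\xi_{jd}$. All the $\xi_{jb}$ are independent with a common law $\nu$. This law is either uniform on $\{-1,1\}$ or the standard normal law $\gamma$.

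We rescale the output coordinates by setting

$$Y_{ij}(x)=\sqrt d\,(HD_jx)_i=\sum_{b=1}^d h_{ib}\,x_b\,\xi_{jb},$$

so that $\|\Psi x\|_1$ is the average of the $\sigma d$ numbers $|Y_{ij}(x)|$. For a random $d$-by-$\sigma$ array $Z$, let

$$\|Z\|_{L_q}=\Big(\mathbf E\Big[\frac1{\sigma d}\sum_{i,j}|Z_{ij}|^q\Big]\Big)^{1/q}.$$

Because $H$ is orthogonal,

$$Z_{ij}=\sum_b h_{ib}z_{jb}\quad\Longrightarrow\quad \|Z\|_{L_2}^2=\frac1\sigma\,\mathbf E\Big[\sum_{j,b}z_{jb}^2\Big]. \tag{3}$$

Here is the idea of the argument. Let an adversary pick $x$ after seeing $\xi$, and make the adversary describe $x$ from its large coordinates down to its small ones. As soon as $x_b$ is known approximately, we look at the entries $\xi_{jb}$. These entries are biased, but only by as much as the description so far can reveal. One unit of information spent on coordinates of size $u$ moves the vectors $D_jx$ by $O(u^2)$ in total squared norm. Different scales occupy disjoint coordinates, so these shifts are orthogonal. Once they are removed, each output coordinate is a martingale. The adversary still chooses the positions $b$ adaptively, but gains little by it, because no entry of $H$ is large.

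We first say what a description is. A *staged description* of a set $T$ of unit vectors has scales $u_1\ge\dots\ge u_N>0$ and an alphabet of $A-1$ letters. It assigns to each $x\in T$ words $M_1,\dots,M_N$, a partition $I_1,\dots,I_N$ of $\{1,\dots,d\}$, and a vector $a\in\mathbb R^d$. Empty words and empty parts are allowed. For each $r$ we require that

1. the set $I_r$ and the values $(a_b)_{b\in I_r}$ are functions of $W_r=(M_1,\dots,M_r)$, and
2. $|a_b|\le u_r$ for all $b\in I_r$.

The *error* of the description is $\sup_{x\in T}\|x-a\|_2$. Its *cost*, which we assume to be finite, is

$$\Gamma=\log A\cdot\sup_{x\in T}\sum_{r=1}^N u_r^2\,(|M_r|+1).$$

Now let $B$ be an event of probability $p>0$. Suppose that on $B$ a point $x\in T$ is chosen as a measurable, countably valued function of $\xi$. *Whenever we use this setup, probabilities and expectations are conditional on $B$.* The words, the partition, and $a$ are now random.

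List the $\sigma d$ pairs $(j,b)$ by stage: first those with $b\in I_1$, then those with $b\in I_2$, and so on, in lexicographic order within a stage. Let $(j_t,b_t)$ be the $t$th pair, let $r(t)$ be its stage, and put $\zeta_t=\xi_{j_tb_t}$. Let $\mathcal F_t$ be the field of events generated by

$$W_{r(t)},\ \zeta_1,\dots,\zeta_{t-1}.$$

Since $r(t)$ is the least $r$ with $\sigma(|I_1|+\dots+|I_r|)\ge t$, the fields $\mathcal F_t$ increase with $t$. The quantities $j_t$, $b_t$, and $a_{b_t}$ are $\mathcal F_t$-measurable. We measure the bias of the next entry by the relative entropy

$$\kappa_t=\mathrm{KL}\big(\mathrm{law}(\zeta_t\mid\mathcal F_t)\,\big\|\,\nu\big).$$

The facts about entropy that we use are in [7].

**LEMMA 1** (the exposure lemma).

$$\mathbf E\Big[\sum_{t=1}^{\sigma d}a_{b_t}^2\,\kappa_t\Big]\le\Gamma+u_1^2\log(1/p).$$

*Proof.* Fix $r$ and a value $w$ of $W_r$ that has positive probability. Let $n$ be the corresponding value of $\sigma(|I_1|+\dots+|I_r|)$. Given $W_r=w$, the variables $\zeta_1,\dots,\zeta_n$ are a fixed list of distinct entries of $\xi$. Without any conditioning, this list has law $\nu^n$. We have conditioned on an event of probability $p\cdot\mathbf{Pr}[W_r=w]$, so the density with respect to $\nu^n$ is at most the reciprocal of that number. Hence

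$$\mathrm{KL}\big(\mathrm{law}(\zeta_1,\dots,\zeta_n\mid W_r=w)\,\big\|\,\nu^n\big)\le\log\frac1p+\log\frac1{\mathbf{Pr}[W_r=w]}.$$

Apply the chain rule and average over $w$. Writing $\mathrm{Ent}$ for Shannon entropy, we get

$$\mathbf E\Big[\sum_{t:\,r(t)\le r}\mathrm{KL}\big(\mathrm{law}(\zeta_t\mid W_r,\zeta_1,\dots,\zeta_{t-1})\,\big\|\,\nu\big)\Big]\le\log\frac1p+\mathrm{Ent}(W_r). \tag{4}$$

The event $r(t)\le r$ belongs to $\mathcal F_t$ and is also determined by $W_r$. On this event, $W_{r(t)}$ is a function of $W_r$, so $\mathcal F_t$ is coarser than the conditioning in (4). By convexity of relative entropy, (4) remains true with $\kappa_t$ as the summand.

Ending each word with one extra letter gives a prefix code for $W_r$ on $A$ letters. The source coding bound then yields

$$\mathbf E\Big[\sum_{t:\,r(t)\le r}\kappa_t\Big]\le\log\frac1p+\log A\sum_{r'\le r}\mathbf E\big[|M_{r'}|+1\big].$$

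Multiply this by $u_r^2-u_{r+1}^2\ge0$, where $u_{N+1}=0$, and sum over $r$. The result is

$$\mathbf E\Big[\sum_t u_{r(t)}^2\kappa_t\Big]\le u_1^2\log\frac1p+\log A\cdot\mathbf E\Big[\sum_r u_r^2(|M_r|+1)\Big].$$

Since $|a_{b_t}|\le u_{r(t)}$, the lemma follows. ∎

## 3. Random signs.

In this section $\nu$ is uniform on $\{-1,1\}$ and $H$ is $K$-bounded, where $K\ge1$. The argument has two parts. First, vectors that are concentrated in one block have a cheap description. Second, all vectors with a cheap description are flattened by the other blocks.

### 3.1. Part I: Describing concentrated vectors.

We cannot afford to name the large coordinates of $x$ one at a time. Instead we name only those on which a running estimate of $x$ is wrong, and correct the estimate by multiplicative weights. This device appears in private query release [13] and in Lee's proof [17] of Chang's lemma [5]. We run it at all scales with a single potential function.

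**LEMMA 2.** *Let $U$ be a $K$-bounded orthogonal matrix, $0<\alpha\le1$, and $0<\eta\le1/3$. The set*

$$T=\{Uy:\ \|y\|_2=1,\ \|y\|_1\le\sqrt{\alpha d}\,\}$$

*has a staged description with error at most $3\eta$, first scale $u_1=\frac32K\sqrt\alpha$, and cost*

$$\Gamma\le20K^2\eta^{-2}\,\alpha\log(6/\alpha)\log(2d+1).$$

*Proof.* Put $R=\sqrt{\alpha d}$ and $\lambda=K\sqrt\alpha$. On $\Omega=\{1,\dots,d\}\times\{-1,1\}$ define the functions

$$\chi_b(i,s)=s\sqrt d\,U_{bi}/K\in[-1,1].$$

Given $x=Uy\in T$, define a probability measure on $\Omega$ by

$$\mu(i,s)=\frac{\max\{sy_i,0\}}R+\frac{1-\|y\|_1/R}{2d}.$$

Then $x_b=\lambda\,\mathbf E_\mu[\chi_b]$ for every $b$. Also $\|\mu\|_2\le1/R+(2d)^{-1/2}$. If $\pi_0$ is uniform on $\Omega$, Jensen's inequality gives

$$\mathrm{KL}(\mu\,\|\,\pi_0)\le\log\big(2d\|\mu\|_2^2\big)\le2\log\big(1+\sqrt{2/\alpha}\big)\le\log(6/\alpha). \tag{5}$$

*The words.* Fix $N\ge1$ with $\lambda2^{-N}\le\eta/\sqrt d$. We maintain a probability measure $\pi$, initially $\pi_0$, and the estimate $\hat x_b=\lambda\,\mathbf E_\pi[\chi_b]$. In stage $r=1,\dots,N$, put $\theta=\eta2^{-r}$ and repeat the following step for as long as possible:

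- Find $b$ and $s\in\{-1,1\}$ with $s\,(\mathbf E_\mu[\chi_b]-\mathbf E_\pi[\chi_b])>\theta$. Append the letter $(b,s)$ to $M_r$, and replace $\pi$ by the probability measure proportional to $\pi e^{\theta s\chi_b}$.

By Hoeffding's lemma, each step changes $\mathrm{KL}(\mu\,\|\,\pi)$ by

$$-\theta s\,\mathbf E_\mu[\chi_b]+\log\mathbf E_\pi\big[e^{\theta s\chi_b}\big]\le-\theta s\,\big(\mathbf E_\mu[\chi_b]-\mathbf E_\pi[\chi_b]\big)+\frac{\theta^2}2\le-\frac{\theta^2}2.$$

Relative entropy is nonnegative, so every stage ends. Moreover, by (5),

$$\sum_r4^{-r}|M_r|\le2\eta^{-2}\log(6/\alpha). \tag{6}$$

At the end of stage $r$, the estimate $\hat x$ is a function of $W_r$, and

$$\|x-\hat x\|_\infty\le\eta\lambda2^{-r}. \tag{7}$$

*The partition.* At that moment, let $I_r$ consist of the coordinates $b$ not yet assigned for which $|\hat x_b|\ge\lambda2^{-r}$, and set $a_b=\hat x_b$ for them. At the very end, add all unassigned coordinates to $I_N$ with $a_b=0$.

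Take $u_r=3\lambda2^{-r}$. For $r=1$ we have $|a_b|\le\lambda\le u_1$. If $b\in I_r$ with $r>1$, then $b$ was passed over in stage $r-1$, so $|x_b|<(1+\eta)\lambda2^{1-r}$ by (7). Using (7) again, $|a_b|\le(2+3\eta)\lambda2^{-r}\le u_r$. Thus both requirements of a staged description hold.

*Error and cost.* A coordinate assigned by the threshold rule satisfies $|x_b-a_b|\le\eta|a_b|$, and hence $|x_b-a_b|\le\frac32\eta|x_b|$. Every other coordinate satisfies $|x_b|\le\frac43\eta/\sqrt d$. So $\|x-a\|_2\le3\eta$. Finally, $A=2d+1$, and (6) gives

$$\sum_ru_r^2(|M_r|+1)\le9\lambda^2\Big(2\eta^{-2}\log(6/\alpha)+\frac13\Big)\le20\lambda^2\eta^{-2}\log(6/\alpha).\qquad∎$$

### 3.2. Part II: Removing the bias.

The next lemma holds for any number $\sigma\ge1$ of blocks.

**LEMMA 3.** *Suppose that $T$ has a staged description with error at most $1/(50K^2)$, first scale $u_1$, and cost $\Gamma$. Then*

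$$\mathbf{Pr}\Big[\exists x\in T:\ \|\Psi x\|_1<\frac1{6K^2}\Big]\le\exp\Big(-\frac{\sigma/(5000K^4)-\Gamma}{u_1^2}\Big).$$

*Proof.* Let $B$ be the event in question, and suppose that its probability $p$ exceeds the stated bound. Then

$$\Gamma+u_1^2\log(1/p)<\frac\sigma{5000K^4}. \tag{8}$$

For each outcome in $B$ choose a witness $x$, and use the setup of section 2. Write $Y=Y(x)$. The choice of $x$ and identity (3) give

$$\|Y\|_{L_1}<\frac1{6K^2},\qquad\|Y\|_{L_2}=1. \tag{9}$$

Let $\beta_t=\mathbf E[\zeta_t\mid\mathcal F_t]$. Pinsker's inequality gives $\beta_t^2\le2\kappa_t$. Define

$$S_{ij}=\sum_{t:\,j_t=j}h_{ib_t}a_{b_t}(\zeta_t-\beta_t).$$

Then

$$Y_{ij}-S_{ij}=\sum_bh_{ib}(x_b-a_b)\xi_{jb}+\sum_{t:\,j_t=j}h_{ib_t}a_{b_t}\beta_t.$$

By (3), the first array has $L_2$ norm at most $1/(50K^2)$. By (3), Lemma 1, and (8), the squared $L_2$ norm of the second is

$$\frac1\sigma\,\mathbf E\Big[\sum_ta_{b_t}^2\beta_t^2\Big]\le\frac2\sigma\big(\Gamma+u_1^2\log(1/p)\big)\le\frac1{2500K^4}.$$

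Therefore $\|Y-S\|_{L_2}\le0.04/K^2$, and so $\|S\|_{L_2}\ge0.96$.

Fix $i$ and $j$. We can write $S_{ij}=\sum_tc_t(\zeta_t-\beta_t)$, where $c_t$ is $\mathcal F_t$-measurable and

$$\sum_tc_t^2\le K^2\|a\|_2^2\le v:=(1.02K)^2.$$

By Hoeffding's lemma, $\mathbf E[e^{\theta c_t(\zeta_t-\beta_t)}\mid\mathcal F_t]\le e^{\theta^2c_t^2/2}$ for every real $\theta$. Successive conditioning shows that $\exp(\theta S_{ij}-\theta^2\sum_tc_t^2/2)$ has expectation at most 1. Thus $\mathbf E[e^{\theta S_{ij}}]\le e^{\theta^2v/2}$, and

$$\mathbf{Pr}[|S_{ij}|\ge s]\le2e^{-s^2/(2v)}.$$

Integrating gives $\mathbf E[S_{ij}^4]\le16v^2$, so $\|S\|_{L_4}\le2.04K$. By Hölder's inequality,

$$\|Y\|_{L_1}\ge\frac{\|S\|_{L_2}^3}{\|S\|_{L_4}^2}-\|Y-S\|_{L_2}\ge\frac{0.21-0.04}{K^2}>\frac1{6K^2}.$$

This contradicts (9). ∎

### 3.3. The uniform Heisenberg principle.

**THEOREM 1.** *For every $K\ge1$ there is a constant $c>0$ with the following property. Let $H$ be a $K$-bounded real orthogonal matrix, let $\sigma\ge2$, and let $D_1,\dots,D_\sigma$ have independent random signs. With probability at least $1-1/d$, for every unit vector $x$ and every $j$,*

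$$\|HD_jx\|_1\le c\sqrt{\frac d{L\log L}}\quad\Longrightarrow\quad\frac1{\sigma-1}\sum_{j'\ne j}\|HD_{j'}x\|_1\ge\frac{\sqrt d}{6K^2}.$$

*In that event the distortion of $\Psi$ is $O(\sqrt{L\log L})$, with a constant that depends only on $K$.*

*Proof.* Implied constants in this proof depend only on $K$. Let $c\le1/2$ and $\alpha=c^2/(L\log L)$. Fix $j$ and condition on $D_j$. The unit vectors that satisfy the premise form the set $T$ of Lemma 2 for $U=D_jH^T$. Apply that lemma with $\eta=1/(150K^2)$.

Since $L\ge2$, we have $\log(6/\alpha)=O(\log(1/c)\log L)$. Also $\log d\le\sigma L$. The cost is therefore

$$\Gamma=O\big(\alpha\log(6/\alpha)\log d\big)=O\big(c^2\log(1/c)\,\sigma\big),$$

which is at most $(\sigma-1)/(10^4K^4)$ if $c$ is small enough.

The other $\sigma-1$ blocks are independent of $D_j$, so Lemma 3 applies to them. As $u_1^2=O(\alpha)$, the implication fails for this $j$ with probability at most $\exp(-\Omega(\sigma/\alpha))$. Now

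$$\sigma/\alpha\ge c^{-2}(2\sigma+\log d)\log2.$$

For small $c$ the failure probability is thus at most $1/(\sigma d)$, and a union bound over $j$ proves the first claim.

For a unit vector $x$, either the premise fails for all $j$ or the conclusion holds for some $j$. Hence $\|\Psi x\|_1\ge\min\{\sqrt\alpha,\,1/(12K^2)\}$. On the other hand, $\|\Psi x\|_1\le1$ by the Cauchy–Schwarz inequality. ∎

*Remark.* For $\sigma=\lceil\log d\rceil\ge2$ the distortion is constant. No block has $\ell_1$ norm above $\sqrt d$, so every unit vector $x$ then satisfies $\|HD_jx\|_1=\Omega(\sqrt d)$ for a constant fraction of the indices $j$.

**COROLLARY 1.** *Let $d\ge16$, let $H$ be a $K$-bounded real orthogonal matrix, and let $J$ be a uniformly random subset of $\{1,\dots,d\}$. With probability at least $1-1/d$, every vector $z$ supported on $J$ or on its complement satisfies*

$$\|Hz\|_1\ge c'\sqrt{\frac d{\log d\,\log\log d}}\;\|z\|_2,$$

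*where $c'>0$ depends only on $K$.*

*Proof.* Take $\sigma=2$, and let $J$ be the set on which the two diagonals agree. For $x=D_1z$ we have $HD_1x=Hz$ and $HD_2x=\pm Hz$. Hence $\|\Psi x\|_1=\|Hz\|_1/\sqrt d$, and the lower bound in the proof of Theorem 1 applies. ∎

## 4. Lower bounds for the Walsh–Hadamard matrix.

Let $d=2^m$, and identify the coordinates with $\mathrm{GF}(2)^m$. By a *flat* we mean an affine subspace. Flats are the customary hard instances for the Walsh system [3, 21, 24].

Suppose that every $D_j$ is constant on a flat $F$ with $s$ points, and let $x=s^{-1/2}\mathbf 1_F$. Each $HD_jx$ has exactly $d/s$ nonzero coordinates, all of absolute value $\sqrt{s/d}$. So $\|\Psi x\|_1=s^{-1/2}$, whereas a standard basis vector has $\|\Psi e_b\|_1=1$. The distortion is therefore at least $\sqrt s$, and it remains to find a large flat.

### 4.1. Arbitrary signs.

We use the argument of Szemerédi's cube lemma [22]. Assume that $m\ge\sigma+1$, and let $s=2^q$ be the largest power of two with $s(\sigma+1)\le m$. Then $s>m/(2\sigma+2)$.

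By the pigeonhole principle, all the $D_j$ are constant on some set $E$ of density at least $2^{-\sigma}$. Count the tuples $(z,v_1,\dots,v_q)$ for which the $s$ points $z+\sum_l\omega_lv_l$, $\omega\in\{0,1\}^q$, all lie in $E$. Applying the Cauchy–Schwarz inequality $q$ times shows that there are at least $2^{-\sigma s}d^{q+1}$ of them.

At most $sd^q$ tuples have $v_1,\dots,v_q$ linearly dependent. Since $\sigma s+q<m$, the first count is the larger. So $E$ contains a flat with $s$ points.

### 4.2. Random signs.

Here a second moment computation, of the kind used by Błasiok et al. [3] for subsampled Hadamard matrices, gains a logarithm. Assume that $m\ge4\sigma$. Let $q\ge0$ be the largest integer with

$$\frac{2^q}{q+1}\le\frac m{4\sigma},$$

and put $s=2^q$. By maximality, $s>(q+2)m/(8\sigma)$. In particular $s>m/(4\sigma)$, so $q+2>\log_2(m/\sigma)$, and hence

$$s>\frac m{8\sigma}\log_2\frac m\sigma=\Omega(L\log L).$$

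We may assume that $d$ is large enough that $q\le m/4$ and $d^{-1/4}\le1/2$.

Let $X$ be the number of $q$-dimensional flats on which all the $D_j$ equal $+1$. Disjoint flats give independent events. If two flats meet in dimension $l$, the probability that both are counted is $2^{\sigma2^l}$ times the product of their individual probabilities.

A fixed $q$-dimensional flat has at most $s^{l+1}$ subflats of dimension $l$. A uniformly random $q$-dimensional flat contains a given one of them with probability at most $(s/d)^{l+1}$. Therefore

$$\frac{\operatorname{var}(X)}{\mathbf E[X]^2}\le\sum_{l=0}^q\Big(\frac{s^2}d\Big)^{l+1}2^{\sigma2^l}.$$

The sequence $2^l/(l+1)$ is nondecreasing, so $\sigma2^l\le(l+1)m/4$ for $l\le q$. Also $s^2/d\le d^{-1/2}$. The sum is thus at most $\sum_{l\ge0}d^{-(l+1)/4}\le2d^{-1/4}$. By Chebyshev's inequality, this also bounds $\mathbf{Pr}[X=0]$.

In the ranges of $m$ excluded in sections 4.1 and 4.2, the bounds below follow from the fact that distortion is at least 1. We have proved the following.

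**THEOREM 2.** *Let $H$ be the Walsh–Hadamard matrix of order $d=2^m$, and let $\sigma\ge2$.*

1. *For every choice of sign matrices $D_1,\dots,D_\sigma$, the distortion of $\Psi$ is at least $\sqrt{m/(2\sigma+2)}$.*
2. *For independent random signs, it is $\Omega(\sqrt{L\log L})$ with probability $1-O(d^{-1/4})$.*

When $\sigma=2$, the flat found in section 4.2 lies in the set $J$ of Corollary 1. That corollary is therefore tight as well.

## 5. Gaussian diagonals.

With a Hadamard matrix, signs never give distortion below $\sqrt2$, since $\|\Psi x\|_1$ equals $1$ at $x=e_1$ and $1/\sqrt2$ at $x=(e_1+e_2)/\sqrt2$. To reach $1+\varepsilon$ we follow [6] and take $\nu=\gamma$.

### 5.1. All outputs are nearly normal.

Let $\mu_x$ be the empirical distribution of the $\sigma d$ numbers $Y_{ij}(x)$. Let $\mathcal W(\mu,\mu')$ be the quadratic Wasserstein distance, that is, the least root mean square difference over all couplings of $\mu$ and $\mu'$. The means of a 1-Lipschitz function under $\mu$ and $\mu'$ differ by at most $\mathcal W(\mu,\mu')$. We need two published facts.

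- (Talagrand [23].) Every probability measure $\mu$ on $\mathbb R$ satisfies $\mathcal W(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\,\|\,\gamma)$.
- (Bobkov and Ledoux [4].) If $\hat\gamma$ is the empirical distribution of $\sigma\ge3$ independent standard normals, then $\mathbf E[\mathcal W(\hat\gamma,\gamma)^2]=O((\log\log\sigma)/\sigma)$. We use only the weaker bound $O(\log(2\sigma)/\sigma)$, which holds for all $\sigma\ge1$.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $H$ be a Hadamard matrix, let $D_1,\dots,D_\sigma$ have independent standard normal diagonals, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\sup_{\|x\|_2=1}\mathcal W(\mu_x,\gamma)\le C\sqrt{\frac{\log(\sigma d/\delta)}\sigma}.$$

*In particular, for $0<\varepsilon<1$, some $\sigma=O(\varepsilon^{-2}\log(d/(\varepsilon\delta)))$ makes the supremum at most $\varepsilon$.*

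*Proof.* Let $B$ be the event that the supremum exceeds a number $\tau>0$, and suppose that $B$ has probability $p>0$. We show that

$$\tau\le C\sqrt{\log(\sigma d/p)/\sigma}, \tag{10}$$

which implies the theorem. The distance $\mathcal W(\mu_x,\gamma)$ is continuous in $x$. So on $B$ we may let $x$ be the first point of a fixed dense sequence in the sphere with $\mathcal W(\mu_x,\gamma)>\tau$.

*The description.* Let $\eta=1/(\sigma d)$, $N=\lceil\log_2(\sigma d)\rceil$, and $u_r=2^{1-r}$. The set $I_r$ consists of the coordinates with $2^{-r}<|x_b|\le2^{1-r}$. For these, $a_b$ is $x_b$ rounded toward zero to a multiple of $\eta$, and the word $M_r$ lists the pairs $(b,a_b)$. The remaining coordinates are added to $I_N$ with $a_b=0$.

We have $A\le4\sigma d^2$ and $\sum_ru_r^2(|M_r|+1)\le4\|x\|_2^2+4/3$. Thus

$$\Gamma\le6\log(4\sigma d^2),\qquad\|x-a\|_\infty\le\eta,\qquad0\le1-\|a\|_2^2\le2\eta\|x\|_1\le2/\sigma. \tag{11}$$

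From now on we use the setup of section 2.

*The coupling.* The conditional law of $\zeta_t$ given $\mathcal F_t$ has a density. Let $\zeta_t'$ be the image of $\zeta_t$ under the nondecreasing map that carries this law to $\gamma$. Then $\zeta_t'$ is a function of $\mathcal F_t$-measurable data and $\zeta_t$, and it is standard normal given $\mathcal F_t$. The monotone coupling is optimal on the line, so Talagrand's inequality gives

$$\mathbf E[(\zeta_t-\zeta_t')^2\mid\mathcal F_t]\le2\kappa_t. \tag{12}$$

Let $g_1,\dots,g_\sigma$ be standard normals, independent of each other and of everything else. Define

$$S_{ij}=\sum_{t:\,j_t=j}h_{ib_t}a_{b_t}\zeta_t'+\sqrt{1-\|a\|_2^2}\;g_j.$$

We claim that each row $(S_{i1},\dots,S_{i\sigma})$ is exactly a standard normal vector. Fix $\theta\in\mathbb R^\sigma$. The sum $\sum_j\theta_jS_{ij}$ has the form $\sum_tc_tG_t$. Here the $G_t$ are the variables $\zeta_t'$ followed by the $g_j$, each $c_t$ is known before $G_t$ is exposed, and $G_t$ is standard normal given the past. Because $h_{ib}^2=1$,

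$$\sum_tc_t^2=\|\theta\|_2^2\|a\|_2^2+\|\theta\|_2^2\big(1-\|a\|_2^2\big)=\|\theta\|_2^2.$$

Successive conditioning gives

$$\mathbf E\Big[\exp\Big(\sqrt{-1}\sum_tc_tG_t+\frac12\sum_tc_t^2\Big)\Big]=1.$$

So the row has characteristic function $e^{-\|\theta\|_2^2/2}$, as claimed.

*The error.* With $Y=Y(x)$,

$$Y_{ij}-S_{ij}=\sum_bh_{ib}(x_b-a_b)\xi_{jb}+\sum_{t:\,j_t=j}h_{ib_t}a_{b_t}(\zeta_t-\zeta_t')-\sqrt{1-\|a\|_2^2}\;g_j.$$

We bound the three arrays in turn. The unconditional mean of $\exp(\sum\xi_{jb}^2/4)$ is $2^{\sigma d/2}$. By Jensen's inequality, the conditional mean of $\sum\xi_{jb}^2$ is therefore at most $2\sigma d+4\log(1/p)$. By (3) and (11), the first array has squared $L_2$ norm at most $(2+4\log(1/p))/\sigma$.

By (3), (12), and Lemma 1, the second has squared norm at most $2(\Gamma+\log(1/p))/\sigma$. By (11), the third has squared norm at most $2/\sigma$. Altogether,

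$$\|Y-S\|_{L_2}^2=O\big(\log(\sigma d/p)/\sigma\big). \tag{13}$$

Let $\hat\gamma_i$ be the empirical distribution of row $i$ of $S$, and let $\bar\gamma$ be the average of the $\hat\gamma_i$. Matching $Y_{ij}$ with $S_{ij}$ shows that $\mathbf E[\mathcal W(\mu_x,\bar\gamma)^2]\le\|Y-S\|_{L_2}^2$. By convexity of $\mathcal W^2$ and the claim above,

$$\mathbf E[\mathcal W(\bar\gamma,\gamma)^2]\le\frac1d\sum_i\mathbf E[\mathcal W(\hat\gamma_i,\gamma)^2]=O\big(\log(2\sigma)/\sigma\big).$$

Since $\tau<\mathcal W(\mu_x,\gamma)$ throughout $B$, the triangle inequality and (13) give (10). ∎

*Remark.* The standard basis vectors already force $\sigma=\Omega(\varepsilon^{-2}\log d)$ for small $\varepsilon$ and large $d$. Indeed, the numbers $\|\Psi e_b\|_1=\sigma^{-1}\sum_j|\xi_{jb}|$ are $d$ independent averages. By the standard lower bound for deviations of such sums, the largest exceeds $\sqrt{2/\pi}$ by $\Omega(\min\{1,\sqrt{(\log d)/\sigma}\})$ with high probability. So for constant $\delta$, the number of copies in Theorem 3 is optimal up to a constant factor whenever $1/\varepsilon$ is at most polynomial in $d$.

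### 5.2. A fast embedding of the whole space.

We now supply the factor $P$ of the FJLT, for which plain sampling suffices. Pad the input with zeros so that $d=2^m$, and let $H$ be the Walsh–Hadamard matrix. Given $0<\varepsilon<1$, choose $\sigma=O(\varepsilon^{-2}\log(d/\varepsilon))$ so that the supremum in Theorem 3 is at most $\varepsilon/4$ with probability at least $5/6$. Fix diagonals for which this holds.

Write $Y_{ij}(x)=\langle z_{ij},x\rangle$. For every unit vector $x$, the average of $|\langle z_{ij},x\rangle|$ is within $\varepsilon/4$ of $\sqrt{2/\pi}$, and the average of $\langle z_{ij},x\rangle^2$ is at most 4. Summing the latter over the standard basis shows that the average of $\|z_{ij}\|_2^2$ is at most $4d$.

Draw $z_1,\dots,z_k$ independently and uniformly from the $z_{ij}$, and define

$$\Phi x=\frac1k\big(\langle z_1,x\rangle,\dots,\langle z_k,x\rangle\big).$$

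Let $\omega_1,\dots,\omega_k$ be independent random signs. Symmetrization and the contraction principle [16, Lemma 6.3 and Theorem 4.12] each cost a factor of 2, and give

$$\mathbf E\Big[\sup_{\|x\|_2=1}\big|\,\|\Phi x\|_1-\|\Psi x\|_1\big|\Big]\le\frac4k\,\mathbf E\Big[\Big\|\sum_l\omega_lz_l\Big\|_2\Big]\le8\sqrt{d/k}.$$

For a suitable $k=O(d/\varepsilon^2)$, Markov's inequality makes the supremum at most $\varepsilon/4$ with probability at least $5/6$. Computing $\Phi x$ takes $\sigma$ fast Walsh–Hadamard transforms and $k$ lookups. Since $\varepsilon/2\le\varepsilon\sqrt{2/\pi}$, we obtain the following.

**THEOREM 4.** *For $0<\varepsilon<1$ there is a random linear map $\Phi:\mathbb R^d\to\mathbb R^k$ with $k=O(d/\varepsilon^2)$ that can be applied in $O(\varepsilon^{-2}d\log d\,\log(d/\varepsilon))$ operations. With probability at least $2/3$, every $x\in\mathbb R^d$ satisfies*

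$$(1-\varepsilon)\sqrt{2/\pi}\,\|x\|_2\le\|\Phi x\|_1\le(1+\varepsilon)\sqrt{2/\pi}\,\|x\|_2.$$

## 6. Concluding remarks.

**The best signs.** Theorems 1 and 2 settle the distortion for random signs. For the best possible signs they leave a factor $\sqrt{\log L}$, which is constant once $\sigma=\Omega(\log d)$.

QUESTION 1. *For the Walsh–Hadamard matrix and $2\le\sigma=o(\log d)$, is there a choice of signs with distortion $O(\sqrt L)$?*

By section 4, such signs could not all be constant on any flat with more than $O(L)$ points. Random signs fail this test.

**Explicit signs.** We do not know how to construct $O(\log d)$ sign patterns with constant distortion deterministically in polynomial time. Such a construction would give an explicit embedding of $\ell_2^d$ into $\ell_1^{O(d\log d)}$ that can be applied in time $O(d\log^2d)$.

**Other transforms.** Theorems 1 and 2 show that, up to constant factors, no bounded orthogonal matrix does worse than the Walsh–Hadamard matrix. The lower bound depends on the large number of subgroups of $\mathrm{GF}(2)^m$. It would be interesting to know the exact distortion for the real Fourier (Hartley) matrix of prime order, to which Theorem 1 applies with $K=\sqrt2$.

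## REFERENCES

[1] N. Ailon and B. Chazelle, *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput., 39 (2009), pp. 302–322.

[2] A. R. Asadi, E. Abbe, and S. Verdú, *Chaining mutual information and tightening generalization bounds*, in Advances in Neural Information Processing Systems 31, 2018.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, *An improved lower bound for sparse reconstruction from subsampled Hadamard matrices*, in Proceedings of the 60th Annual IEEE Symposium on Foundations of Computer Science (FOCS), 2019.

[4] S. Bobkov and M. Ledoux, *One-dimensional empirical measures, order statistics, and Kantorovich transport distances*, Mem. Amer. Math. Soc., 261 (2019), no. 1259.

[5] M.-C. Chang, *A polynomial bound in Freiman's theorem*, Duke Math. J., 113 (2002), pp. 399–419.

[6] Y. Cherapanamjeri and J. Nelson, *Uniform approximations for randomized Hadamard transforms with applications*, in Proceedings of the 54th Annual ACM Symposium on Theory of Computing (STOC), 2022.

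[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, NJ, 2006.

[8] S. Dirksen, S. Mendelson, and A. Stollenwerk, *Fast metric embedding into the Hamming cube*, SIAM J. Comput., 53 (2024).

[9] O. N. Fandina, M. M. Høgsgaard, and K. G. Larsen, *The fast Johnson–Lindenstrauss transform is even faster*, arXiv:2204.01800, 2022.

[10] T. Figiel, J. Lindenstrauss, and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[11] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[12] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, *Majorizing measures and proportional subsets of bounded orthonormal systems*, Rev. Mat. Iberoam., 24 (2008), pp. 1075–1095.

[13] M. Hardt and G. N. Rothblum, *A multiplicative weights mechanism for privacy-preserving data analysis*, in Proceedings of the 51st Annual IEEE Symposium on Foundations of Computer Science (FOCS), 2010, pp. 61–70.

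[14] P. Indyk, *Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$*, in Proceedings of the 39th Annual ACM Symposium on Theory of Computing (STOC), 2007, pp. 615–620.

[15] B. S. Kashin, *The widths of certain finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp. 334–351.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, Berlin, 1991.

[17] J. R. Lee, *Covering the large spectrum and generalized Riesz products*, SIAM J. Discrete Math., 31 (2017), pp. 562–572.

[18] S. Mahabadi, S. Silwal, and T. Wagner, *Random Fourier features in near-linear time*, arXiv:2610.14751, 2026.

[19] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory, 32 (1986), pp. 445–446.

[20] D. Russo and J. Zou, *Controlling bias in adaptive data analysis using information theory*, in Proceedings of the 19th International Conference on Artificial Intelligence and Statistics (AISTATS), 2016.

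[21] M. Sun and Z. Xu, *Hadamard transforms for dimension reduction*, arXiv:2610.25762, 2026.

[22] E. Szemerédi, *On sets of integers containing no four elements in arithmetic progression*, Acta Math. Acad. Sci. Hungar., 20 (1969), pp. 89–104.

[23] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 6 (1996), pp. 587–600.

[24] M. Talagrand, *Selecting a proportion of characters*, Israel J. Math., 108 (1998), pp. 173–191.
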